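# Exponential upper and lower bounds on the minimum coverage probability of model averaged tail area confidence intervals in regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* AIC; BIC; confidence coefficient; MATA confidence interval; model averaging.

*MSC 2020:* Primary 62F25; secondary 62J05

*Abstract:* The model averaged tail area (MATA) confidence interval is intended to allow for uncertainty about which explanatory variables belong in a regression. For averaging over all subsets of $k$ variables, Kabaila (2017) bounded its minimum coverage probability by that of an interval based on two models. We obtain bounds that use all of the variables. They apply to normal linear regression with $n$ observations, any full rank design with at most $n/2$ columns, and information criterion weights with penalty $d$ per parameter, where $dk\le n$. Suppose that the estimator of the parameter of interest has absolute correlation at least $\rho$ with $j$ of the $k$ estimated coefficients. Then the minimum coverage probability is at most $C\exp\{-c(1+d)j\rho^2\}$, where $c>0$ is absolute and $C$ depends only on the nominal coverage. The order of this exponent cannot be improved. In particular, AIC weights can give exponentially small coverage, although their two-model bound always exceeds a positive constant. For BIC weights and $k\le n^{1/5}$, we find the order of the exponent for every such design. We find the BIC exponent exactly when the number of columns is fixed and a multiple correlation is bounded away from 1.

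## 1. INTRODUCTION

An applied statistician who is unsure which explanatory variables to keep may average over the candidate models instead of selecting one. The first confidence intervals of this kind were centered on a model averaged estimator (Buckland, Burnham & Augustin, 1997). Hjort & Claeskens (2003) showed that the normal approximation behind them is invalid. Turek & Fletcher (2012) proposed averaging the tail areas of the pivotal quantities for the various models, which gives the MATA interval. Its exact coverage for two nested regression models was studied by Kabaila, Welsh & Abeysekera (2016) and Kabaila, Welsh & Mainzer (2017).

The work closest to ours is Kabaila (2017), which treats averaging over all subsets. Following an approach used for post-model-selection intervals by Kabaila & Leeb (2006) and Kabaila & Giri (2009), it proves that enlarging the set of variables that may be omitted cannot raise the minimum coverage probability. Reduction to two models then gives an upper bound that depends on the design through a single correlation. That paper also proves, without a rate, that the minimum coverage for BIC weights tends to 0 when the dimension is fixed and this correlation has a nonzero limit. We know of no earlier bound for the MATA interval that combines several correlations, and of no lower bound for all-subsets averaging.

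Consider the model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a known $n\times p$ matrix of rank $p$, and $\beta$ and $\sigma$ are unknown. Fix $1\le q<p$ and put $J=\{q+1,\dots,p\}$, $k=p-q$ and $m=n-p$. The parameter of interest is $\theta=a^\top\beta$, where $a\ne0$ and $a_j=0$ for $j\in J$. For $K\subset J$, the model $\mathcal M_K$ sets $\beta_j=0$ for $j\in K$. **Throughout we assume that $p\le n/2$.**

Write CC for the *confidence coefficient*, the infimum over $(\beta,\sigma)$ of the coverage probability, of the MATA interval with nominal coverage $1-\alpha$ that averages over all $2^k$ models. For the least squares estimators under the full model, let $\rho_j=\operatorname{corr}(\hat\theta,\hat\beta_j)$. Let $|\rho|_{(1)}\ge\dots\ge|\rho|_{(k)}$ be the ordered absolute values for $j\in J$. The bound of Kabaila (2017) uses only $|\rho|_{(1)}$.

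Our weights have a penalty $d$ per parameter and include those based on AIC ($d=2$) and BIC ($d=\ln n$). The main result, Theorem 1, implies that
$$\mathrm{CC}\le C_\alpha\exp\{-c(1+d)\,j\,|\rho|_{(j)}^2\}\qquad\text{for every } j\le k \text{ with } dj\le n .$$
No restriction is placed on collinearity. Theorem 2 is a lower bound, valid for $dk\le n$, which shows that this exponent has the best possible order. Theorem 3 determines the order of the exponent for each individual design when, in addition, $d\ge(2+\eta)(n/m)\ln k$ for some fixed $\eta>0$. Theorem 4 gives the exact exponent for BIC-type weights when $p$ is fixed and the multiple correlation of $\hat\theta$ with $(\hat\beta_j)_{j\in J}$ stays away from 1.

These results change the assessment of AIC weights. Suppose that $\theta$ is the coefficient of a variable whose values are randomized as independent standard normals. Then, whatever the other columns are, CC for AIC weights tends to 0 in probability once $k/\sqrt n\to\infty$. The two-model bound does not detect this failure.

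The proof of Theorem 1 studies the logarithm of the normalizing constant of the weights. The link between derivatives of this function and the averaged estimator is familiar from exponential weighting (see Leung & Barron, 2006). Controlling such derivatives by Gaussian concentration and convexity is a standard device for spin glasses (Talagrand, 2011). The statistical mechanism, bias from shrinking nuisance coefficients, is related to that described by Hahn, Carvalho, Puelz & He (2018).

## 2. THE MATA INTERVAL FOR PENALIZED WEIGHTS

Let $\hat\theta_K$ be the least squares estimator of $\theta$ under $\mathcal M_K$, with variance $\sigma^2v(K)$. Let $Q$ and $Q+U_K$ be the residual sums of squares for the full model and for $\mathcal M_K$. Put $\hat\sigma_K^2=(Q+U_K)/(m+|K|)$.

For $S\subset J$, we average over $\{\mathcal M_K:K\subset S\}$ with weights that sum to 1 and satisfy
$$w_K\propto\exp\{g(|K|)/2-\psi(U_K/Q)\}.$$
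We assume the following throughout.

**W1.** $g(0)=0$ and, for some $d\ge0$, $\;d\le g(i)-g(i-1)\le5d$ for $1\le i\le k$.

**W2.** $\psi$ is continuously differentiable, $\psi(0)=0$ and $m/\{2(1+x)\}\le\psi'(x)\le n/2$ for $x\ge0$.

The *GIC weights* have $g(i)=di$ and $\psi(x)=(n/2)\ln(1+x)$, and include AIC and BIC. Mallows' $C_P$ has $g(i)=2i$ and $\psi(x)=mx/2$. For $\mathrm{AIC}_c$, the increments of $g$ have the form $2n(n-1)/\{(n-l-2)(n-l-1)\}$ with $l\le p$, so W1 holds with $d=2$ when $n\ge25$. The condition $dk\le n$ is automatic when $d=2$.

Write $E_w$ for an average over $K$ with these weights. The *weight* of a family of sets is the sum of their weights. Let $G_l$ be the $t_l$ distribution function. The MATA interval $I(S)$ covers $\theta$ if and only if
$$\frac\alpha2\le h\le1-\frac\alpha2,\qquad\text{where } h=E_w\,G_{m+|K|}(T_K),\quad T_K=\frac{\hat\theta_K-\theta}{\hat\sigma_K\,v(K)^{1/2}} .$$
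Denote its confidence coefficient by $\mathrm{CC}(S)$, so that $\mathrm{CC}=\mathrm{CC}(J)$.

By scale equivariance we take $\sigma=1$. The mean $\mu=X\beta$ ranges over the column space of $X$. Let $u_0$ and $u_j$ ($j\in J$) be the unit vectors in this space for which $u_0^\top y$ and $u_j^\top y$ are positive multiples of $\hat\theta$ and $\hat\beta_j$. They are linearly independent, and $\rho_j=u_0^\top u_j$.

Let $P_K$ be the orthogonal projection onto $\operatorname{span}\{u_j:j\in K\}$. Then $R_K=\|P_Ku_0\|<1$ is the multiple correlation of $\hat\theta$ with $(\hat\beta_j)_{j\in K}$. We write $R=R_J$. The fitted vector for $\mathcal M_K$ is that for the full model minus $P_Ky$. Hence, with $\xi=u_0^\top\varepsilon$ and $b_K=u_0^\top P_Ky$,
$$U_K=\|P_Ky\|^2,\qquad T_K=\frac{\xi-b_K}{\hat\sigma_K(1-R_K^2)^{1/2}}. \tag{1}$$
Replacing $y$ by $y+\tau u_0$ leaves $Q$ unchanged and replaces $b_K$ and $U_K$ by
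$$b_K+\tau R_K^2\qquad\text{and}\qquad U_K+2\tau b_K+\tau^2R_K^2 . \tag{2}$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Subscripts $\alpha$ and $\eta$ indicate dependence on those quantities.

## 3. THREE PRELIMINARY RESULTS

All lemmas and theorems are proved in the appendix. The first lemma is Theorem 2 of Kabaila (2017), for which we include a short proof.

**Lemma 1.** *For every $S\subset J$, $\mathrm{CC}\le \mathrm{CC}(S)$.*

The second lemma shows that badly fitting models receive little weight.

**Lemma 2.** *Suppose that $d|S|\le n$ and let $N=(1+d)|S|$. Then $N\le3m$. For all values of $(U_K)_{K\subset S}$ and all $Q>0$,*
$$E_w(1+U_K/Q)^{m/2}\le e^{3N},\qquad E_wU_K\le CNQ/m .$$

The third lemma shows that coverage can be very small only if the submodel estimators can differ greatly from $\hat\theta$.

**Lemma 3.** *Suppose that $dk\le n$ and $S=J$. Let $B$ be the supremum of $E_w|b_K|$ over all $y$ with $m/2\le Q\le2m$.*

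*(a) For $Q$ in this range, with the component of $\varepsilon$ orthogonal to $u_0$ held fixed, $|\partial h/\partial\xi|\le1+9B$.*

*(b) $\mathrm{CC}\ge c(1-\alpha)\exp(-CB^2)$.*

## 4. FINITE SAMPLE BOUNDS ON THE MINIMUM COVERAGE PROBABILITY

For nonempty $S\subset J$, define
$$r(S)=\min\{R_K:\ K\subset S,\ |K|\ge|S|/25\}.$$
This measures the correlation with $\hat\theta$ that is spread across $S$, as opposed to being carried by a few of its members.

**Theorem 1.** *Suppose that $p\le n/2$ and that W1 and W2 hold. For every nonempty $S\subset J$ with $d|S|\le n$,*
$$\mathrm{CC}\le C_\alpha\exp\{-c(1+d)\,|S|\,r(S)^2\}.$$

Since $R_K\ge\max_{i\in K}|\rho_i|$, choosing $S$ to index the $j$ largest absolute correlations gives the following.

**Corollary 1.** *Under the same assumptions, $\mathrm{CC}\le C_\alpha\exp\{-c(1+d)j|\rho|_{(j)}^2\}$ for every $j\le k$ with $dj\le n$.*

The remaining bounds involve a second function of the design. Call $x\in\operatorname{span}\{u_j:j\in K\}$ *feasible for $K$* if
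$$\|x\|^2-\|P_Lx\|^2\le|K|-|L|\qquad\text{for all }L\subset K .$$
Let $\Lambda$ be the maximum of $u_0^\top x$ over all $K\subset J$ and all $x$ feasible for $K$. Feasibility says that, for noise-free data $x$ and unit penalty, $\mathcal M_K$ scores at least as well as every larger model. Thus $\Lambda$ is the largest standardized bias that can be concealed in this way.

The unit vector in the direction $P_Ju_0$ is feasible for $J$, and every feasible $x$ has $\|x\|^2\le k$. Therefore
$$R\le\Lambda\le R\sqrt k .$$

**Theorem 2.** *Suppose that $p\le n/2$, $dk\le n$ and that W1 and W2 hold. Then*
$$\mathrm{CC}\ge c(1-\alpha)\exp\big[-C\min\{(1+d)kR^2,\ (1+d+\ln k)\Lambda^2\}\big].$$

Theorems 1 and 2 have exponents of the same order whenever $r(J)$ is comparable to $R$.

The bound of Kabaila (2017) equals $\mathrm{CC}(\{j\})$ for a $j$ that maximizes $|\rho_j|$. For $d\le n$, Theorem 2 with $k=1$ shows that it is at least $c(1-\alpha)\exp\{-C(1+d)|\rho|_{(1)}^2\}$. For AIC weights it therefore never falls below $c(1-\alpha)$.

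For larger penalties, the upper and lower bounds match for every design.

**Theorem 3.** *In addition to the assumptions of Theorem 2, suppose that $d\ge(2+\eta)(n/m)\ln k$, where $\eta>0$. Then*
$$c(1-\alpha)\exp(-Cd\Lambda^2)\le\mathrm{CC}\le C_{\alpha,\eta}\exp(-c_\eta d\Lambda^2).$$

Under these conditions, with $\alpha$ and $\eta$ fixed, CC tends to 0 along a sequence of designs if and only if $d\Lambda^2\to\infty$. For BIC weights the conditions hold when $k\le n^{1/5}$. If $p/n\to0$, they hold for large $n$ when $k\le n^{b}$ for a fixed $b<1/2$.

**Corollary 2.** *Under the assumptions of Theorem 3,*
$$\mathrm{CC}\le C_{\alpha,\eta}\exp\Big\{-c_\eta d\Big(\sum_{j=1}^k|\rho|_{(j)}/\sqrt j\Big)^2\Big\}.$$

To see this, let $x=\sum_{i\in J} x_iu_i$, where $x_i=\operatorname{sign}(\rho_i)/(2\sqrt j)$ if $|\rho_i|$ has rank $j$. Then
$$\|x\|^2-\|P_Lx\|^2\le\Big(\sum_{i\in J\setminus L}|x_i|\Big)^2\le k-|L|.$$
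So $x$ is feasible for $J$, and $\Lambda\ge\frac12\sum_j|\rho|_{(j)}/\sqrt j$.

## 5. ILLUSTRATIONS

In this section we assume that $dk\le n$.

**Example 1: a randomized variable.** Let $\theta=\beta_1$. Suppose that the first column $x_1$ of $X$ is drawn from $N(0,I_n)$ and that the other columns are any fixed linearly independent vectors. We evaluate CC for the realized design.

Let $\Pi_K$ project onto the span of the columns with indices outside $K\cup\{1\}$. Since $1-R_K^2=v(K)/v(\varnothing)$,
$$R_K^2=\frac{\|(\Pi_\varnothing-\Pi_K)x_1\|^2}{\|(I-\Pi_K)x_1\|^2}.$$
The numerator is $\chi^2_{|K|}$. For all $K$, the denominator lies between $\|(I-\Pi_\varnothing)x_1\|^2\sim\chi^2_{m+1}$ and $\|x_1\|^2\sim\chi^2_n$.

Apply Chernoff's bound $P(\chi^2_l\le\delta l)\le(e\delta)^{l/2}$, with a small absolute $\delta$, and a union bound over at most $2^k$ sets. With the usual chi-squared tail bounds, this gives $ck/n\le r(J)^2\le R^2\le Ck/n$ with probability at least $1-Ce^{-ck}$. On that event,
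$$c(1-\alpha)e^{-C(1+d)k^2/n}\le\mathrm{CC}\le C_\alpha e^{-c(1+d)k^2/n}.$$
Coverage therefore collapses when $k$ exceeds the order $\sqrt n$ for AIC, and the order $\sqrt{n/\ln n}$ for BIC. Here $|\rho|_{(1)}^2=O_P\{(\ln n)/n\}$, so in both cases the two-model bound stays away from 0.

**Example 2: a mean response.** Take an orthogonal two-level design with an intercept and $k$ factors. Let $\theta$ be the mean response at a corner, and reparametrize so that $\theta$ is the intercept. Then $v(K)=(k+1-|K|)/n$ and $R_K^2=|K|/(k+1)$. Both exponents have order $(1+d)k$, although each $|\rho_j|$ is only $(k+1)^{-1/2}$.

**Example 3: sharpness of the corollaries.** Any nonsingular correlation matrix for $(\hat\theta,(\hat\beta_j)_{j\in J})$ can be obtained by taking $q=1$, $\theta=\beta_1$ and $(X^\top X)^{-1}$ equal to that matrix. Relabel $J$ as $\{1,\dots,k\}$. Given $1>\rho_1>\dots>\rho_k>0$, use the correlation matrix of $W(1),W(\rho_1^2),\dots,W(\rho_k^2)$, where $W$ is Brownian motion. The $\rho_j$ are then the prescribed ones and $R=\rho_1$. If $\rho_k\ge\rho_1/2$, Theorem 2 matches Corollary 1 with $j=k$.

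For general $\rho_j$, let $K=\{j_1<\dots<j_s\}$. The normalized increments of $W$ between the times $\rho_{j_1}^2>\dots>\rho_{j_s}^2>0$ give an orthonormal basis for the range of $P_K$. In this basis, $P_Ku_0$ has coordinates $c_i$ with $\sum_{i\ge l}c_i^2=\rho_{j_l}^2\le\rho_l^2$. A feasible $x$ has $\sum_{i\le l}x_i^2\le l$. The Cauchy–Schwarz inequality on the blocks $2^b\le i<2^{b+1}$ gives
$$\Lambda\le\sum_{b\ge0:\,2^b\le k}2^{(b+1)/2}\rho_{2^b}\le2\sqrt2\sum_j\rho_j/\sqrt j .$$
Thus, under the assumptions of Theorem 3, the exponent in Corollary 2 has the best order obtainable from these correlations alone.

**Example 4: the range of $k$ for BIC.** Let $p=k+1$ and $k=\lfloor n^b\rfloor$, with $1/2<b<1$. Let $v_1,\dots,v_k$ be the unit vertices of a centered regular simplex, and let $e,e'$ be orthonormal and orthogonal to them. Take $u_j\propto v_j+\delta e$ and $u_0=(e+e')/\sqrt2$. Then $\Lambda\ge R=2^{-1/2}$. For small enough $\delta>0$, $R_K\le1/n$ for all $K\ne J$.

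With BIC weights, $w_K/w_J\ge n^{-(k-|K|)/2}$, so $w_J\le(1+n^{-1/2})^{-k}$. For $Q\le 2m$, Lemma 2 gives
$$E_w|b_K|\le(n^{-1}+w_J^{1/2})(E_wU_K)^{1/2}\le C\{n^{-1}+(1+n^{-1/2})^{-k/2}\}(k\ln n)^{1/2}\to0 .$$
By Lemma 3, CC stays away from 0 although $d\Lambda^2\to\infty$. The constant 2 in the condition of Theorem 3 therefore cannot be lowered.

## 6. THE EXACT LARGE SAMPLE EXPONENT

Let $V=\operatorname{span}\{u_0,u_j:j\in J\}$. For $x\in V$, let $\mathcal W(x)$ be the family of sets $K\subset J$ that minimize $\|P_Kx\|^2-|K|$. For $\nu\in V$, put
$$e_K(x)=u_0^\top(x-\nu)-u_0^\top P_Kx .$$
Let $\mathcal H_\nu$ consist of those $x\in V$ for which the numbers $e_K(x)$, $K\in\mathcal W(x)$, are neither all positive nor all negative. For such data, the estimates from the best scoring models bracket the true value. Define
$$\kappa=\sup_{\nu\in V}\ \inf_{x\in\mathcal H_\nu}\|x-\nu\|^2 .$$
This quantity depends only on the correlation matrix of $(\hat\theta,(\hat\beta_j)_{j\in J})$, and may vary with $n$.

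**Theorem 4.** *Let $p$, $q$ and $\alpha$ be fixed and $n\to\infty$. Use GIC weights with $d\to\infty$ and $d/n\to0$, and suppose that $\limsup R<1$. Then $\kappa\le\Lambda^2$ and*
$$\mathrm{CC}=\exp\{-(\kappa+o(1))\,d/2\}.$$
*In particular, $\mathrm{CC}=n^{-\kappa/2+o(1)}$ for BIC weights.*

The condition on $R$ holds if $X^\top X/n$ has a nonsingular limit.

For two models, with correlation $\rho$, we can evaluate $\kappa$. By symmetry take $\rho\ge0$ and $\gamma=u_p^\top\nu\ge0$. If $\gamma\ge1$, then $\nu\in\mathcal H_\nu$. If $\gamma<1$, the nearest point of $\mathcal H_\nu$ with $|u_p^\top x|\ge1$ is $\nu+(1-\gamma)u_p$. The nearest with $|u_p^\top x|<1$ is at distance $\rho\gamma/\sqrt{1-\rho^2}$. Maximizing the smaller of the two distances over $\gamma$ gives
$$\kappa=\frac{\rho^2}{\big(|\rho|+\sqrt{1-\rho^2}\big)^2}.$$
This supplies the exact exponent for the convergence in Theorem 3(a) of Kabaila (2017).

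## 7. CONCLUSION

For $p\le n/2$ and $dk\le n$, correlations that are harmless one at a time can together make the confidence coefficient of the MATA interval exponentially small. This happens for AIC weights as well as for BIC weights, and a reduction to two models can miss it entirely.

The constants in Theorems 1–3 have not been optimized, and for small $k$ the computable bound of Kabaila (2017) remains the practical numerical tool. For AIC weights our upper and lower exponents agree in order when $r(J)$ is comparable to $R$. We have not determined the order for every design in that case.

## APPENDIX

### Inequalities used in the proofs

If $f$ is an $L$-Lipschitz function of a standard normal vector, then $P(f-Ef>Lx)\le e^{-x^2/2}$ for $x>0$ (Boucheron, Lugosi & Massart, 2013, Theorem 5.6).

Each of the events $\{\chi^2_l\ge l+2\sqrt{lx}+2x\}$ and $\{\chi^2_l\le l-2\sqrt{lx}\}$ has probability at most $e^{-x}$ (Laurent & Massart, 2000, Lemma 1).

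The family of $t_l$ distributions is tight, so there is a $z_\alpha>0$ with $G_l(-z_\alpha)\le\alpha/4$ for all $l\ge1$. Coverage requires $h\ge\alpha/2$. Hence
$$\text{if }\theta\in I(S),\text{ then }\{K:T_K\ge-z_\alpha\}\text{ has weight at least }\alpha/4 . \tag{3}$$

### Proof of Lemma 1

Fix $\beta$ and $\varepsilon$, and add $t$ to $\beta_j$ for each $j\in J\setminus S$. The change in $\mu$ is orthogonal to $u_0$ and to $u_i$ for $i\in S$. So $Q$, and $U_K$ and $T_K$ for $K\subset S$, are unchanged.

If $K$ contains some $j\notin S$, then $U_K\ge(u_j^\top y)^2\to\infty$ as $t\to\infty$, and $w_K\to0$. Thus $h$ for $I(J)$ converges pointwise to $h$ for $I(S)$. Since $[\alpha/2,1-\alpha/2]$ is closed, the reverse Fatou lemma shows that CC is at most the coverage probability of $I(S)$ at $\beta$. Now take the infimum over $\beta$. ∎

### Proof of Lemma 2

We have $N\le n/2+n\le3m$. By W1,
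$$\sum_{K\subset S}e^{g(|K|)/2}\le(1+e^{5d/2})^{|S|}\le e^{3N}. \tag{4}$$
The normalizing constant of the weights is at least 1, because of the term $K=\varnothing$. By W2, $\psi(x)\ge(m/2)\ln(1+x)$. These facts give the first inequality.

Since $m\ge2$, Jensen's inequality gives $E_wU_K/Q\le e^{6N/m}-1$. This is at most $CN/m$ because $N\le3m$. ∎

### Proof of Lemma 3

(a) By (1) and (2),
$$\frac{\partial T_K}{\partial\xi}=\frac{(1-R_K^2)^{1/2}}{\hat\sigma_K}-\frac{T_Kb_K}{Q+U_K}.$$
Here $\hat\sigma_K\ge1/2$, because $Q\ge m/2$ and $k\le m$. Also $G_l'(x)\le1/2$ and $|x|G_l'(x)\le1/2$. Hence the derivative of $G_{m+|K|}(T_K)$ is at most $1+|b_K|$ in absolute value.

The derivative of $\psi(U_K/Q)$ is at most $n|b_K|/Q\le4|b_K|$ in absolute value. Hence $\sum_K|\partial w_K/\partial\xi|\le8B$. Adding the two contributions proves (a).

(b) Fix $\mu$, and condition on the component of $\varepsilon$ orthogonal to $u_0$. This component determines $Q$ and is independent of $\xi$. With probability at least $c$ it gives $m/2\le Q\le2m$, which we now assume.

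By Lemma 2, $E_w\hat\sigma_K^2\le C$. By Markov's inequality, for every $\xi$ the sets with $|b_K|\le8B$ and $\hat\sigma_K^2\le8C$ have weight at least $3/4$.

Take $M=8B+C'$, with $C'$ a large absolute constant. At $\xi=M$ these sets have $G_{m+|K|}(T_K)\ge3/4$, so $h\ge9/16$. Similarly, $h\le7/16$ at $\xi=-M$. Thus $h=1/2$ at some $\xi^*\in[-M,M]$.

By (a), coverage holds whenever $|\xi-\xi^*|\le(1-\alpha)/\{2(1+9B)\}$. With $\phi$ the standard normal density, this has conditional probability at least
$$(1-\alpha)\,\phi(M+1)/(1+9B)\ge c(1-\alpha)e^{-CB^2}.\qquad∎$$

### Proof of Theorem 1

Write $s=|S|$, $r=r(S)$, $N=(1+d)s$ and $D=\delta r\sqrt N$. Here $\delta\in(0,1]$ is an absolute constant, chosen in Step 4. By Lemma 1, it suffices to prove that
$$\mathrm{CC}(S)\le8e^{-D^2/48} \tag{5}$$
whenever $D$ exceeds a constant depending only on $\alpha$. Smaller values of $D$ are absorbed into $C_\alpha$. Since $D^2\le N\le3m$, both $N$ and $m$ may be assumed large.

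We consider the means $\mu=tu_0$, $t\ge0$. Put $\tilde Q=\max(Q,m/2)$ and
$$f_t(\varepsilon)=\ln\sum_{K\subset S}\exp\Big\{\frac{g(|K|)}2-\psi\Big(\frac{\|P_K(\varepsilon+tu_0)\|^2}{\tilde Q}\Big)\Big\},\qquad F(t)=Ef_t .$$
We show that $F$ must fall by a multiple of $N$, and that it cannot fall so far if (5) fails.

*Step 1: concentration.* Regard $f_t$ as a function of $\varrho=\tilde Q^{1/2}\ge\sqrt{m/2}$ and of the projection of $\varepsilon$ onto the column space of $X$. This pair is a 1-Lipschitz function of $\varepsilon$.

Apply W2 and Lemma 2, with $\tilde Q$ in place of $Q$. The derivative in $\varrho$ is at most
$$n\varrho^{-3}E_wU_K\le CN/\varrho\le C\sqrt N$$
in absolute value. The gradient in the other argument has norm at most $n\varrho^{-2}(E_wU_K)^{1/2}\le C\sqrt N$. Hence, for an absolute constant $C_1$ and every $t$,
$$P\big(|f_t-F(t)|>C_1\sqrt N D\big)\le2e^{-D^2/2}. \tag{6}$$

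*Step 2: the fall in $F$.* For any probabilities $\pi_K>0$, Jensen's inequality gives $\ln\sum e^{a_K}\ge\sum\pi_K(a_K-\ln\pi_K)$. Let $\pi$ include each element of $S$ independently with probability $1/4$. Its entropy exceeds $0.56s$. By the independence of $Q$ and $P_K\varepsilon$, for $m\ge22$,
$$E\,\psi(\|P_K\varepsilon\|^2/\tilde Q)\le\frac{n|K|}{2(m-2)}\le1.1|K| .$$
Therefore $F(0)\ge s(0.28+d/8)$.

The event $\{Q\le4m,\ \|P_S\varepsilon\|^2\le4s\}$ has probability at least $1/2$, by Markov's inequality. Suppose that it occurs and that $t\ge C_2\sqrt N/r$, where $C_2>2$. Every $K$ with $|K|\ge s/25$ then has $\|P_K(\varepsilon+tu_0)\|\ge(C_2-2)\sqrt N$. Its value of $\psi$ is therefore at least
$$\frac m2\ln\Big\{1+\frac{(C_2-2)^2N}{4m}\Big\}.$$
Since $N\le3m$, this is at least $3N$ for a sufficiently large absolute $C_2$. By (4), these sets together contribute at most 1 to $e^{f_t}$.

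The binary entropy of $1/25$ is less than $0.17$, so there are at most $e^{0.17s}$ other sets. By W1, each contributes at most $e^{ds/10}$. Thus $f_t\le s(0.17+d/10)+1$ with probability at least $1/2$.

For $D\ge2$, this event intersects the complement of the event in (6). It follows that
$$F(0)-F(t)\ge N/40-1-C_1\delta N\ge N/50\qquad(t\ge C_2\sqrt N/r), \tag{7}$$
provided that $C_1\delta\le1/400$ and $N\ge400$.

*Step 3: coverage limits the rate of fall.* Suppose that (5) is false, and fix $t\ge0$ and $\tau>0$. Consider the conditions
$$m/2\le Q\le2m,\qquad\|P_S\varepsilon\|\le2\sqrt N,\qquad\xi\le D,$$
together with $|f_{t'}-F(t')|\le C_1\sqrt ND$ for $t'=t$ and $t'=t+\tau$. The probability that at least one of them fails is at most
$$2e^{-m/16}+e^{-N/2}+5e^{-D^2/2}\le8e^{-D^2/48}.$$
So there is an $\varepsilon$ that satisfies all of them and for which $I(S)$ covers $\theta$ at $\mu=tu_0$. Fix this $\varepsilon$, and note that $\tilde Q=Q$.

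By Lemma 2, the sets with $(1+U_K/Q)^{m/2}>e^{4N}$ have weight at most $e^{-N}\le\alpha/8$. All other sets have $U_K\le C_3N$, for an absolute $C_3$. By (3), there is consequently a family of weight at least $\alpha/8$ whose members satisfy both $T_K\ge-z_\alpha$ and $U_K\le C_3N$.

For these sets, $\hat\sigma_K^2\le2+3C_3$. So, for $D$ large,
$$b_K\le\xi+z_\alpha\hat\sigma_K\le2D,\qquad tR_K\le U_K^{1/2}+\|P_K\varepsilon\|\le C_4\sqrt N,$$
where $C_4=C_3^{1/2}+2$.

Now replace $t$ by $t+\tau$. By (2), W2 and $n/(2Q)\le2$, the value of $\psi$ for each set in the family increases by at most $8\tau D+2\tau^2R_K^2$. Keeping only these terms of $e^{f_{t+\tau}}$, and using the two concentration conditions, we obtain
$$F(t)-F(t+\tau)\le\ln(8/\alpha)+2C_1\sqrt ND+8\tau D+2\tau^2\min(1,C_4^2N/t^2). \tag{8}$$
The minimum is 1 when $t=0$.

*Step 4: summation.* Take $\tau=\gamma\sqrt N$, with $0<\gamma\le1$, and $M=\lceil C_2/(\gamma r)\rceil\le2C_2/(\gamma r)$. For $D$ large, the first three terms on the right of (8) total at most
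$$(2C_1+9)\sqrt ND=(2C_1+9)\delta rN .$$
Comparison with an integral gives
$$\sum_{i\ge0}\min\{1,C_4^2/(\gamma i)^2\}\le1+2C_4/\gamma .$$
Sum (8) over $t=0,\tau,\dots,(M-1)\tau$ and use (7). This yields
$$\frac1{50}\le\frac{2C_2(2C_1+9)\delta}{\gamma}+2\gamma(1+2C_4).$$
Choose first $\gamma$ and then $\delta\le1/(400C_1)$ so that each term on the right is less than $1/100$. Both choices are absolute. This contradiction proves (5). ∎

### Proof of Theorem 2

We bound $B$ and apply Lemma 3(b). Suppose that $Q\le2m$. Since $|b_K|\le RU_K^{1/2}$, Lemma 2 gives
$$B^2\le C(1+d)kR^2. \tag{9}$$

For the second bound, put $\omega_K=(Q+U_K)/m$, $\ell_\varnothing=0$ and
$$\ell_K=\max_{L\subsetneq K}\ \frac m{|K\setminus L|}\ln\frac{Q+U_K}{Q+U_L}.$$
The inequality $1-1/x\le\ln x$ shows that $U_K-U_L\le\omega_K\ell_K|K\setminus L|$ for all $L\subset K$. If $\ell_K>0$, then $\pm P_Ky/(\omega_K\ell_K)^{1/2}$ are feasible for $K$. If $\ell_K=0$, then $b_K=0$. In either case,
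$$|b_K|\le\Lambda(\omega_K\ell_K)^{1/2}.$$

If $\ell_K>x\ge0$, then W1 and W2 give an $L\subsetneq K$ with $w_K\le w_L\,e^{(5d-x)|K\setminus L|/2}$. Sum over $L$ and over the nonempty set $K\setminus L$. For $x\ge5d+2\ln k$, the weight of $\{K:\ell_K>x\}$ is then at most
$$(1+e^{(5d-x)/2})^k-1\le2k\,e^{(5d-x)/2}.$$
Integration gives $E_w\ell_K\le5d+2\ln k+4$. Also $E_w\omega_K\le C$, by Lemma 2. The Cauchy–Schwarz inequality now gives $B^2\le C(1+d+\ln k)\Lambda^2$. ∎

### Proof of Theorem 3

The hypothesis gives $\ln k\le d/2$. If $d<1$, then $k=1$ and $\Lambda\le1$. So in all cases $(1+d+\ln k)\Lambda^2\le C(1+d\Lambda^2)$, and the lower bound follows from Theorem 2.

For the upper bound, we may assume that $d\Lambda^2$ exceeds a constant depending on $\alpha$ and $\eta$. Since $d\Lambda^2\le dk\le de^{d/2}$, we may then assume that $d$ is large too.

Let $x$, feasible for $S$, attain $\Lambda$. By Lemma 1 it suffices to consider $I(S)$. For $A\subset S$, put $\Delta_A=P_S-P_{S\setminus A}$. This is a projection of rank $|A|$, and $\|\Delta_Ax\|^2\le|A|$.

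Choose $\delta,\zeta\in(0,1/2)$, depending only on $\eta$, such that $(1-\delta)^2-(1+\eta/2)^{-1}\ge12\zeta$. Since $m/n\ge1/2$, the hypothesis on $d$ implies that
$$(1-\delta)^2\,\frac{md}{2n}\ge\ln k+3\zeta d . \tag{10}$$
We may assume that $\frac12\ln(1/\delta)\le\zeta d$. Set $t=(2\delta\zeta)^{1/2}$, $\mu=t\sqrt d\,x$ and $a_0=t^2\Lambda^2/32$.

*Sets $K=S\setminus A$ with $|A|>a_0$.* On the event $\mathcal E=\{Q\ge(1-\delta)m\}$, W1 and W2 give
$$w_K\le \frac{w_K}{w_S}\le\exp\Big\{-\frac{d|A|}2+\frac{n\|\Delta_Ay\|^2}{2(1-\delta)m}\Big\}.$$
Since $w_K\le1$, the bound remains valid when its right side is raised to the power $(1-\delta)^2m/n$. The noncentral chi-squared moment generating function gives
$$E\exp\Big\{\frac{(1-\delta)\|\Delta_Ay\|^2}2\Big\}=\delta^{-|A|/2}\exp\Big\{\frac{(1-\delta)\|\Delta_A\mu\|^2}{2\delta}\Big\}\le e^{2\zeta d|A|}.$$
With (10), this yields $E(w_K1_{\mathcal E})\le(e^{-\zeta d}/k)^{|A|}$. The sum over $|A|>a_0$ is at most $e^{1-\zeta da_0}$. By Markov's inequality, these sets have weight less than $\alpha/4$ outside an event of probability at most
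$$(4/\alpha)e^{1-\zeta da_0}+e^{-\delta^2m/4}.$$

*Sets $K=S\setminus A$ with $|A|\le a_0$.* Here
$$u_0^\top P_K\mu\ge t\sqrt d\,(\Lambda-|A|^{1/2})\ge t\sqrt d\,\Lambda/2 .$$
Also $\xi-b_K=u_0^\top(I-P_K)\varepsilon-u_0^\top P_K\mu$, and the first term is centered normal with variance at most 1.

There are at most $ek^{a_0}\le e^{1+da_0/2}$ such sets. By a union bound, all of them satisfy $\xi-b_K\le-t\sqrt d\,\Lambda/4$ outside an event of probability at most $e^{1-t^2d\Lambda^2/64}$.

Outside a further event of probability at most $e^{-n/16}$, we have $\|\varepsilon\|^2\le2n$. Then
$$\hat\sigma_K^2\le\|y\|^2/m\le2(dk+2n)/m\le12 .$$
For $d\Lambda^2$ large, all of these sets therefore have $T_K<-z_\alpha$.

By (3), coverage is possible only on the exceptional events above. Since $d\Lambda^2\le n\le2m$, their total probability is at most $C_{\alpha,\eta}\exp(-c_\eta d\Lambda^2)$. ∎

### Proof of Theorem 4

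Coverage depends on $\mu$ only through its projection onto $V$. Write this projection as $\sqrt d\,\nu$, and that of $y$ as $\sqrt d\,x$. Then $\sqrt d(x-\nu)$ is standard normal on $V$ and independent of $Q$, and $\xi-b_K=\sqrt d\,e_K(x)$. Fix $\lambda>0$ such that $1-R^2\ge\lambda$ for all large $n$.

*Step 1: the set $\mathcal H_\nu$.* Put
$$\Psi_K(x)=\{u_0^\top(x-\nu)\}^2-\|P_Kx\|^2+|K|,\qquad\Psi=\max_K\Psi_K .$$
The maximum is attained exactly on $\mathcal W(x)$. Moreover,
$$\begin{aligned}\Psi_K(x+tu_0)&=\Psi_K(x)+2te_K(x)+t^2(1-R_K^2)\\&=\Psi_K(x)+2te_K(x+tu_0)-t^2(1-R_K^2).\end{aligned} \tag{11}$$
So $\Psi$ is strongly convex on each line parallel to $u_0$. Its minimizer on that line is the unique point of $\mathcal H_\nu$ on the line.

If $K\in\mathcal W(x)$, then $P_Kx$ is feasible for $K$. Hence every $x'\in\mathcal H_\nu$ satisfies $|u_0^\top(x'-\nu)|\le\Lambda$. Taking the line through $\nu$ gives $\kappa\le\Lambda^2\le k$.

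*Step 2: behavior on either side of $\mathcal H_\nu$.* Fix $\delta\in(0,1)$. We claim that there is an $\eta\in(0,\delta)$, with $\eta\le1/4$, for which the following holds for all large $n$, uniformly in $\nu$. Suppose that
$$x'\in\mathcal H_\nu,\qquad\delta\le|t|\le2\sqrt k,\qquad\|x-x'-tu_0\|\le\eta,\qquad|Q/n-1|\le\eta .$$
Then $h>1-\alpha/2$ if $t>0$, and $h<\alpha/2$ if $t<0$.

By symmetry, take $t>0$. Choose $K_0\in\mathcal W(x')$ with $e_{K_0}(x')\ge0$. By the first line of (11),
$$\Psi_{K_0}(x'+tu_0)\ge\Psi(x')+\lambda t^2.$$
By the second line, any $K$ with $e_K(x'+tu_0)\le\lambda t/2$ has $\Psi_K(x'+tu_0)\le\Psi(x')$. Such a $K$ therefore trails $K_0$ by at least $\lambda\delta^2$ at $x'+tu_0$.

We have $\|P_{K_0}x'\|^2\le k$, so $\|P_{K_0}x\|\le3\sqrt k+1$. Put $M=k+1+(3\sqrt k+1)^2$. Since $d/n\to0$,
$$n\ln(1+du/Q)=d\{u+O(\eta)+o(1)\}$$
uniformly for $0\le u\le M$, where the constant in $O(\eta)$ depends only on $k$. This has two consequences.

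- If $\|P_Kx\|^2>M$, then monotonicity of the logarithm gives $\ln(w_K/w_{K_0})\le-\frac d2\{1+O(\eta)+o(1)\}$.
- If $\|P_Kx\|^2\le M$ and $e_K(x'+tu_0)\le\lambda t/2$, then $\ln(w_K/w_{K_0})\le-\frac d2\{\lambda\delta^2+O(\eta)+o(1)\}$.

For small $\eta$, both families have weight $o(1)$. Every other $K$ has $e_K(x)\ge\lambda\delta/2-\eta\ge\lambda\delta/4$ and $\hat\sigma_K\le2$. Its $T_K$ is thus at least $\sqrt d\,\lambda\delta/8$. Hence $h\to1$ uniformly, which proves the claim.

*Step 3: the upper bound.* Choose $\nu$ at distance at least $\sqrt\kappa-\delta$ from $\mathcal H_\nu$. If $\|x-\nu\|\le\sqrt\kappa-2\delta$, then Step 1 gives $x=x'+tu_0$ with $x'\in\mathcal H_\nu$ and $\delta\le|t|\le2\sqrt k$. By Step 2, coverage then fails unless $|Q/n-1|>\eta$. Consequently,
$$\mathrm{CC}\le P\big\{\chi^2_{k+1}\ge d(\sqrt\kappa-2\delta)_+^2\big\}+P(|Q/n-1|>\eta).$$
The last term is exponentially small in $n$, and $d/n\to0$. Thus
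$$\mathrm{CC}\le\exp\big[-\tfrac d2\{(\sqrt\kappa-2\delta)_+^2+o(1)\}\big].$$

*Step 4: the lower bound.* Given any $\nu$, choose $x'\in\mathcal H_\nu$ with $\|x'-\nu\|\le\sqrt\kappa+\delta$. Suppose that $|Q/n-1|\le\eta$, which has probability tending to 1. Suppose also that the component of $x-x'$ orthogonal to $u_0$ has norm at most $\eta$.

By Step 2, $h$ passes through $1/2$ as $u_0^\top(x-x')$ ranges over $[-\delta,\delta]$. By Lemma 3(a) and (9), coverage holds on an interval of values of $\xi$ around this crossing, of length between a constant times $d^{-1/2}$ and 1.

In the coordinates $\sqrt d(x-\nu)$, the resulting region has volume at least a constant times $d^{k/2}d^{-1/2}\ge1$. For large $n$ it lies in the ball of radius $\sqrt d(\sqrt\kappa+4\delta)$. Bounding the normal density from below on this ball gives, uniformly in $\nu$, a coverage probability of at least
$$\exp\big[-\tfrac d2\{(\sqrt\kappa+4\delta)^2+o(1)\}\big].$$

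Since $\kappa\le k$ and $\delta$ is arbitrary, Steps 3 and 4 complete the proof. ∎
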